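# Effective sample size for every convex loss: an empirical-process central limit theorem when design effects stay bounded under oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** A survey of size $n$ with design effect $D$ estimates a mean as precisely as $n/D$ independent observations. We show that this remains true for every convex loss, up to a universal constant and with Laplace weights on the independent observations. The assumption is that the sample size is fixed and that the design effects of all totals stay below $D$ when any set of units is forced into the sample and one further unit is oversampled. If the relative sampling weights are also bounded and a finite-dimensional central limit theorem holds, it follows that the Horvitz–Thompson process converges over every countable Donsker class, at any sampling fraction and under informative selection. The comparison is false if design effects are bounded only for the original design, or only after forcing units into the sample.

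**Keywords and phrases:** Donsker theorem, design effect, survey sampling, convex order, spectral independence.

## 1. Introduction

Survey statisticians summarise the effect of stratification and clustering by the design effect of Kish [19]. This is the ratio of the variance of an estimator to its variance under independent sampling. Much of the theory of modern statistical methods rests instead on bounds for the supremum of an empirical process. It would be very convenient if a design effect converted these bounds from independent to complex samples, as it converts variances.

Lumley [22] proposed such a conversion and stated a bracketing-entropy Donsker theorem under uniformly bounded design effects. The argument uses a bound on the variance of each increment as a bound on the second moment of their supremum. That step is not valid, and section 3.3 gives a counterexample to the theorem. The question remains whether some assumption on design effects alone can justify the conversion.

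Existing results use other kinds of information. Breslow and Wellner [13] use exchangeability within a fixed number of strata, and Bertail et al. [9] use closeness to Poisson sampling. Boistard et al. [10] treat the univariate distribution function under conditions on fourth-order inclusion probabilities. Han and Wellner [15] stated a theorem for all Donsker classes, but Popov [23] showed that it needs a further assumption; see also [27]. Popov's version requires the weights to form a sub-Gaussian vector and the inclusion probabilities to be bounded away from zero. The second requirement excludes vanishing sampling fractions.

Conditional design effects have been studied in probability and computer science under the names local spectral expansion, spectral independence and fractional log-concavity [18, 4, 2]. Conditions of this kind give tail bounds for a single total [3, 14]. Matrix inequalities [17, 1] and bounds for VC classes [28] are known when the absolute influences between units are summable. Summability can fail badly when design effects are small.

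In this paper we assume that the design effect is at most $D$, and that it stays so when units are forced into the sample or oversampled. We prove that the sampling error is then dominated, for every convex loss, by a universal multiple of that of a Laplace-weighted independent sample of expected size $n/D$. This is an analogue of Hoeffding's comparison of sampling with and without replacement [16]. The assumption involves only variances of totals. It places no restriction on the signs of correlations and no lower bound on inclusion probabilities. With bounded relative weights, the comparison transfers maximal inequalities from iid data, for both superpopulation and strict finite-population inference. In the superpopulation setting it extends a finite-dimensional central limit theorem to every countable Donsker class.

The proof splits the index set into a part handled by chaining and a part that involves no cancellation, as in [23]. When inclusion probabilities are bounded below, the second part is trivial. When they are small it is the main difficulty. We control it by adapting the container method from combinatorics [20, 6].

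In section 3 we verify the assumption for stratified multistage designs and for a model with a latent Gaussian field. We then compare it to summability conditions and show that two natural weakenings are not enough.

## 2. Theorems and Proofs

A design $p$ is the law of a random subset $S$ of $\{1,\dots,N\}$, for the moment of fixed size $n$. Write $I$ for its indicator vector, $\pi_i=EI_i>0$, and $y(S)=\sum_{i\in S}y_i$. The Horvitz–Thompson estimator of a total is $y(S)$ with $y_i=x_i/\pi_i$. The notation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$.

For a fixed-size design $q$ with inclusion probabilities $q_i$, let $\mathrm{deff}(q)$ be the smallest number such that
$$\mathrm{var}_q[y(S)]\le \mathrm{deff}(q)\sum_i q_iy_i^2\qquad\text{for all }y\in\mathbb R^N .$$
Adding a constant to $y$ does not change the left side. So $\mathrm{deff}(q)$ is the largest design effect of any total, relative to $n$ independent draws with probabilities $q_i/n$.

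Let $p^A$ be the design conditioned on $A\subset S$, with inclusion probabilities $\pi_j^A$, and write $A+i$ for $A\cup\{i\}$.

**Assumption O** For some $D\ge1$,
$$\mathrm{deff}\big((1-\lambda)p^A+\lambda p^{A+i}\big)\le D$$
whenever $\Pr[A+i\subset S]>0$ and $0\le\lambda\le1$.

This mixture forces $A$ into the sample and multiplies the odds of including unit $i$ by a factor of at least one. The assumption is inherited by each $p^A$. It also holds for a union of independently sampled strata if it holds in each stratum. We say that a design of random size satisfies O if dummy units can be added to give a fixed-size design that does.

The independent sample used for comparison is a Poisson process $(Z_k)$ on the population with intensity $\nu_i=\pi_i/D$. It consists of a Poisson$(n/D)$ number of independent draws with probabilities $\pi_i/n$. With independent random signs $\epsilon_k$ and standard exponential variables $\xi_k$, put
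$$W_i=\sum_{k:Z_k=i}\epsilon_k\xi_k,\qquad W_i^+=\sum_{k:Z_k=i}\xi_k .$$

We quote two results on chaining. For $T\subset\mathbb R^N$, let $\gamma(T)=\gamma_2(T,\|\cdot\|_{L_2(\nu)})+\gamma_1(T,\|\cdot\|_\infty)$, in the notation of Talagrand [24]. Beyond the propositions, we need only that $\gamma$ is translation invariant and, up to a constant, increasing in $T$.

**Proposition 1** (Bednorz and Martynek [8]; see also [24, Chapter 12])**.** *For finite $T$ there are $T_1,T_2\subset\mathbb R^N$ with $T\subset T_1+T_2$ and*
$$\gamma(T_1)+E\sup_{t\in T_2}\sum_k|t_{Z_k}|\lesssim E\max_{t\in T}\sum_k\epsilon_kt_{Z_k}.$$

**Proposition 2** (Chaining under Bernstein's inequality [24, Section 4.5])**.** *Suppose a random vector $V$ satisfies $\log Ee^{\langle t,V\rangle}\le18\sum_i\nu_it_i^2$ whenever $\|t\|_\infty\le1/4$. Then $E\max_{t\in T}|\langle t,V\rangle|\lesssim\gamma(T)$ for every finite $T$ containing $0$.*

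Our main result is the following.

**Theorem 3.** *There is a universal constant $C$ such that, under assumption O, every convex $\Phi:\mathbb R^N\to\mathbb R$ satisfies*
$$E\,\Phi(I-\pi)\le E\,\Phi(CD\,W).$$

For the empirical process we consider two settings.

1. *Superpopulation.* The values $X_1,\dots,X_N$ are iid with law $P$. The design may depend on them, and on other variables, in any way. Assumptions on the design are to hold for almost every realized population.
2. *Finite population.* The values $X_1,\dots,X_N$ are fixed and $P$ is their empirical distribution.

In both, let $\mathbb G_k$ be the empirical process of $k$ iid observations from $P$, and let
$$\mathbb G_n^\pi f=\frac{\sqrt n}{N}\sum_{i\in S}\frac{f(X_i)-Pf}{\pi_i}.$$
For designs of random size, $n$ is a non-random nominal sample size.

**Theorem 4.** *Suppose assumption O holds and $\pi_i\ge cn/N$ for all $i$, where $c>0$. Let $\mathcal F\subset L_1(P)$ be countable.*

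*(a) In either setting,*
$$E\|\mathbb G_n^\pi\|_{\mathcal F}\lesssim\sqrt{D/c}\ \sup_{k\ge\sqrt{cn/D}}E\|\mathbb G_k\|_{\mathcal F}.$$

*(b) In the superpopulation setting, let $n\to\infty$ with $c$ and $D$ fixed. If $\mathcal F$ is $P$-Donsker, then $\mathbb G_n^\pi$ is asymptotically equicontinuous in the $P$-standard deviation semimetric. If also its finite-dimensional distributions converge to centred Gaussian laws, then it converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process.*

It suffices to prove Theorem 3 for fixed size, since $\Phi$ may ignore dummy units. We first extract two consequences of O. Define
$$K^Ay(i)=\sum_j(\pi_j^{A+i}-\pi_j^A)y_j=\mathrm{cov}_{p^A}[I_i,y(S)]/\pi_i^A .$$
This operator is self-adjoint on $L_2(\pi^A)$, and its quadratic form is $\mathrm{var}_{p^A}[y(S)]$. Taking $\lambda=0$ gives
$$\|K^Ay\|_{L_2(\pi^A)}\le D\|y\|_{L_2(\pi^A)}.\tag{1}$$
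For $\lambda=1/2$, the variance of $y(S)$ under the mixture is at least $(K^Ay(i))^2/4$. Optimizing over $y$ gives, with $0/0=0$,
$$\sum_j\frac{(\pi_j^{A+i}-\pi_j^A)^2}{\pi_j^{A+i}+\pi_j^A}\le2D.\tag{2}$$

The first lemma concerns a single total. It uses only (1) and the fixed sample size.

**Lemma 5.** *The inequality $\log Ee^{t(S)}\le\sum_i\pi_i\varphi(t_i)$ holds*

*(a) for $t\in[0,1/D)^N$, with $\varphi(u)=-D^{-1}\log(1-Du)$;*

*(b) for $t\in[-\infty,0]^N$, with $\varphi(u)=u/(1-9Du)$ and $\varphi(-\infty)=-1/(9D)$.*

*Proof.* We prove (a) and then (b), each by induction on the number of samples with positive probability. Units that cannot be sampled are discarded. Let $G(t)$ be the left side minus the right side. Since $\varphi(u)\ge u$, setting $t_i=0$ for the units with $\pi_i=1$ does not decrease $G$. This also settles the case of a single possible sample.

The maximum of $G$ is attained. In (a) this is because $G\to-\infty$ as any $t_i\to1/D$, and in (b) it follows from compactness. Let $t$ be a maximizer that vanishes where $\pi_i=1$, and suppose that $G(t)>0$. Then $t\ne0$.

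Let $\tilde p(s)\propto p(s)e^{t(s)}$, write its inclusion probabilities as $r_i\pi_i$, and put $y_i=\varphi(t_i)$ and $K=K^\emptyset$. If $\pi_i<1$, the induction hypothesis applies to $p^{\{i\}}$, so
$$\log r_i=\log\frac{E[e^{t(S)}\mid i\in S]}{Ee^{t(S)}}\le Ky(i)-G(t)<Ky(i).\tag{3}$$
If $\pi_i=1$, then $\log r_i=Ky(i)=0$. Norms and inner products in the rest of this proof are in $L_2(\pi)$.

(a) Where $t_i>0$, stationarity gives $r_i=\varphi'(t_i)=e^{Dy_i}$. Multiplying (3) by $\pi_iy_i\ge0$ and summing gives $D\|y\|^2<\langle y,Ky\rangle$. This contradicts (1).

(b) We have $r_i\ge1$ where $t_i=0$, and $r_i=(1-9Dt_i)^{-2}$ elsewhere, including $r_i=0$ where $t_i=-\infty$. Thus $y_i=-(1-\sqrt{r_i})_+/(9D)$. Put
$$h_-=\|(1-\sqrt r)_+\|>0,\qquad h_+=\|(\sqrt r-1)_+\|.$$
With $0\cdot\infty=0$, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\tilde p\,\|\,p)=\sum_i\pi_i(r_it_i-y_i)-G(t)\le\frac{h_-^2}{9D}.$$
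On the other hand, apply (a) with $u_i=(1-1/r_i)_+/D$. Since $\log r\le2(\sqrt r-1)$,
$$\mathrm{KL}(\tilde p\,\|\,p)\ge E_{\tilde p}\,u(S)-\log Ee^{u(S)}\ge\frac1D\sum_{r_i>1}\pi_i(r_i-1-\log r_i)\ge\frac{h_+^2}{D}.$$
Hence $h_+\le h_-/3$.

Because the sample size is fixed, $\sum\pi_i(r_i-1)=0$ and $\sum\pi_iKy(i)=0$. With $w_i=\min(r_i,4)$, inequalities (3) and (1) therefore give
$$\sum_i\pi_i(w_i\log r_i-r_i+1)\le\langle w-1,Ky\rangle\le\|w-1\|\,h_-/9.$$
The term in parentheses is at least $(\sqrt{r_i}-1)^2$ if $r_i\le4$, and at least $-3(\sqrt{r_i}-1)^2$ if $r_i>4$. Also $|w_i-1|\le3|\sqrt{r_i}-1|$. It follows that
$$\tfrac23h_-^2\le h_-^2-3h_+^2\le\tfrac13h_-(h_-+h_+)\le\tfrac49h_-^2,$$
a contradiction. □

In (a), $\varphi(u)-u\le Du^2$ for $u\le1/(2D)$. In (b), $\varphi(u)-u\le9Du^2$. Applying Cauchy–Schwarz to the positive and negative parts of $t$ shows that $V=(I-\pi)/D$ satisfies the hypothesis of Proposition 2. So does $V=W$, for which $\log Ee^{\langle t,W\rangle}=\sum_i\nu_it_i^2/(1-t_i^2)$.

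We now construct the containers. For $A$ with $\Pr[A\subset S]>0$, measure how far conditioning has raised the inclusion probabilities by
$$\Psi(A)=\sum_j\Big(\sqrt{\pi_j^A}-\sqrt{\pi_j}\Big)_+^2,$$
and define the *container*
$$\Gamma(A)=A\cup\{i:\pi_i^A>4\pi_i\}\cup\{i:\pi_i^A>0,\ \Psi(A+i)>\Psi(A)+3D\}.$$
Call such an $A$ *admissible* if it can be built from the empty set one unit at a time, with each new unit outside the container of the current set. The next lemma shows that admissible sets are not much more likely to be sampled than under independence, and that their containers hold few sampled units.

**Lemma 6.** *With $\kappa=2^{18}$, every admissible $A$ satisfies*
$$E\Big[1\{A\subset S\}\exp\frac{|S\cap\Gamma(A)|}{2D}\Big]\le\prod_{i\in A}\kappa\pi_i .$$

*Proof.* The function $\psi(r)=(\sqrt r-1)_+^2$ is convex, with $\psi'(r)=(1-r^{-1/2})_+$ and $r\psi'(r)^2=\psi(r)$. For $0\le r<r'$,
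$$\psi'(r')-\psi'(r)\le1-\sqrt{r/r'}\le\frac{r'-r}{r'+r}.$$
So for all $r,r'\ge0$,
$$\psi(r')-\psi(r)\le\psi'(r')(r'-r)\le\psi'(r)(r'-r)+\frac{(r'-r)^2}{r'+r}.$$
Put $y_j=\psi'(\pi_j^A/\pi_j)$, so that $\|y\|^2_{L_2(\pi^A)}=\Psi(A)$. Since $\Psi(A)=\sum_j\pi_j\psi(\pi_j^A/\pi_j)$, inequality (2) gives
$$\Psi(A+i)-\Psi(A)\le K^Ay(i)+2D.$$
Thus $K^Ay>D$ on the third set in the definition of $\Gamma(A)$. By (1) and Chebyshev's inequality, that set has $\pi^A$-mass at most $\Psi(A)$. The second set has mass at most $4\Psi(A)$, because $r\le4\psi(r)$ for $r>4$.

If $A$ is admissible, then $\Psi(A)\le3D|A|$ and $\Pr[A\subset S]\le\prod_{i\in A}4\pi_i$. The $\pi^A$-mass of $\Gamma(A)$ is therefore at most $16D|A|$. Lemma 5(a), applied to $p^A$ with $t=1_{\Gamma(A)}/(2D)$, bounds the conditional expectation of the exponential by $2^{16|A|}$. □

Next we convert entropy, written $H$, into independent weights. For a single random set, this idea appears in Barvinok and Samorodnitsky [7]. We need one coupling that works for a whole nested sequence.

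**Lemma 7.** *Let $\emptyset=A_0\subset A_1\subset\cdots$ be random subsets of $\{1,\dots,N\}$. The sequence can be coupled with independent uniform variables $U_1,\dots,U_N$ so that*
$$\sum_{l\ge1}2^{-l}H(A_l)\le\sum_{l\ge1}2^{-l}E\sum_{i\in A_l}\Big(2+\log\frac1{U_i}\Big).$$

*Proof.* Ask the questions "is $i\in A_l\setminus A_{l-1}$?" in lexicographic order of $(l,i)$. Let $\theta_{li}$ be the conditional probability of yes given the earlier answers, and put
$$F_{li}=1-\prod_{k\le l}(1-\theta_{ki})\le\sum_{k\le l}\theta_{ki}.$$
Generate the answers from the uniforms by saying yes when $F_{l-1,i}<U_i\le F_{li}$. Given the earlier answers, if $i$ has not yet entered then $U_i$ is uniform on $(F_{l-1,i},1]$. So this construction produces the correct law.

The entropy of a Bernoulli$(\theta)$ variable is at most $\theta\log(e/\theta)$. This in turn is at most $F+\theta\log(1/F)$ for any $F>0$. Also $\sum_iEF_{li}\le E|A_l|$. By the chain rule,
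$$H(A_l\mid A_1,\dots,A_{l-1})\le E|A_l|+E\sum_{i\in A_l\setminus A_{l-1}}\log\frac1{U_i}.$$
Hence $H(A_l)\le\sum_{k\le l}E|A_k|+E\sum_{i\in A_l}\log(1/U_i)$. Multiply by $2^{-l}$ and sum. □

**Lemma 8.** *For every finite $T\subset[0,\infty)^N$,*
$$E\max_{t\in T}t(S)\lesssim D\,E\max_{t\in T}\langle t,W^+\rangle.$$

*Proof.* Rescale so that $T\subset[0,1]^N$. Let $Y\in T$ be a maximizer, chosen as a function of $S$, and put $S_l=\{i\in S:Y_i>2^{-l}\}$ for $l\ge1$. Then
$$Y(S)\le\sum_l2^{-l}|S_l|,\qquad\sum_l2^{-l}1_{S_l}\le2Y.\tag{4}$$

Give each unit an independent coin with success probability $1/D$. Start with $A=\emptyset$ and proceed in stages $l=1,2,\dots$. In stage $l$, as long as $S_l\setminus\Gamma(A)$ contains a unit whose coin has not been tossed, toss the coin of the first such unit, and add the unit to $A$ on success. Let $A_l$ be the set at the end of stage $l$. These sets are nested and admissible, and $A_l\subset S_l$.

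At the end of stage $l$, every unit of $S_l$ either lies in $\Gamma(A_l)$ or has had its coin tossed. The expected number of tosses so far is $DE|A_l|$, so
$$E|S_l|\le DE|A_l|+E|S\cap\Gamma(A_l)|.$$
The event $A_l=a$ requires $a\subset S$ and success for every coin in $a$. By Lemma 6,
$$E\Big[1\{A_l=a\}\exp\frac{|S\cap\Gamma(a)|}{2D}\Big]\le\prod_{i\in a}\kappa\nu_i .$$
Apply Jensen's inequality conditionally on $A_l=a$, take logarithms, and average over $a$. This gives
$$E|S\cap\Gamma(A_l)|\le2D\Big(H(A_l)+E\sum_{i\in A_l}\log(\kappa\nu_i)\Big).$$

Put $\kappa'=e^{5/2}\kappa$ and $\eta_i=\log_+(\kappa'\nu_i/U_i)$. Combining these bounds with Lemma 7 and (4),
$$EY(S)\le2D\,E\sum_l2^{-l}\sum_{i\in A_l}\eta_i\le4D\,E\max_{t\in T}\langle t,\eta\rangle.$$
The last step holds because every possible sequence $(A_l)$ has $\sum_l2^{-l}1_{A_l}\le2t$ for some $t\in T$.

It remains to compare $\eta$ with $W^+$. Let $m=\lceil2\kappa'\rceil$. Then $\eta_i\le m\nu_i+\eta_i'$, where $\eta_i'=\log_+(\min(\kappa'\nu_i,1/2)/U_i)$. For $x\ge0$,
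$$\Pr[\eta_i'>x]=\min(\kappa'\nu_i,1/2)\,e^{-x}\le1-\exp(-m\nu_ie^{-x}).$$
The right side is at most the probability that a sum of $m$ independent copies of $W_i^+$ exceeds $x$. The coordinates are independent, $T$ is non-negative, and $\nu=EW^+$. Therefore $E\max_T\langle t,\eta\rangle\le2mE\max_T\langle t,W^+\rangle$. □

*Proof of Theorem 3.* We first show that for finite $T\subset\mathbb R^N$,
$$E\max_{t\in T}\langle t,I-\pi\rangle\le CD\,M,\qquad\text{where }M=E\max_{t\in T}\langle t,W\rangle.\tag{5}$$
Both vectors are centred, so we may assume $0\in T$. By Jensen's inequality over the $\xi_k$, the right side in Proposition 1 is at most $M$.

Choose a decomposition from that proposition for each $t\in T$, subtract the decomposition of $0$, and keep only the vectors used. This gives finite sets with $0\in T_1$, $T\subset T_1+T_2$ and $T_2\subset T-T_1$, such that
$$\gamma(T_1)\lesssim M,\qquad\max_{t\in T_2}\langle|t|,\nu\rangle\lesssim M.$$
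By Proposition 2,
$$E\max_{T_1}|\langle t,I-\pi\rangle|\lesssim DM,\qquad E\max_{T_1}|\langle t,W\rangle|\lesssim M.$$
The second bound implies $E\max_{T_2}\langle t,W\rangle\lesssim M$.

For the part $T_2$, Jensen's inequality and Lemma 8 give
$$E\max_{T_2}\langle t,I-\pi\rangle\le2E\max_{T_2}\langle|t|,I\rangle\lesssim D\,E\max_{T_2}\langle|t|,W^+\rangle.$$
The difference of two independent copies of $W^+$ has the law of the sum of two independent copies of $W$. Using this, and then the contraction principle for the signs $\epsilon_k$ [21, proof of Theorem 4.12],
$$E\max_{T_2}\langle|t|,W^+-\nu\rangle\le2E\max_{T_2}\langle|t|,W\rangle\le2E\max_{T_2}\langle t,W\rangle\lesssim M.$$
Adding $\max_{T_2}\langle|t|,\nu\rangle\lesssim M$ proves (5).

We pass to convex functions by tensorization, following an idea used by van Handel [26]. For each sample $s$, choose an affine function $x\mapsto\langle y_s,x\rangle-b_s$ that lies below $\Phi$ and touches it at $1_s-\pi$. Fix $\delta>0$. A union of $m$ independent copies of the design satisfies O with the same $D$. Apply (5) to it, with
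$$T=\Big\{(y_{s_1},\dots,y_{s_m}):\ \sum_lb_{s_l}\le m(Eb_S+\delta)\Big\}.$$
The sequence given by the realized samples lies in $T$ with probability tending to one, and all the summands on the left of (5) are bounded. So the left side is at least $m(E\Phi(I-\pi)+Eb_S)-o(m)$. Since $\langle y_s,x\rangle\le\Phi(x)+b_s$, the right side is at most $m(E\Phi(CDW)+Eb_S+\delta)$. Divide by $m$, let $m\to\infty$, and then let $\delta\to0$. □

*Proof of Theorem 4.* Write $\bar f=f-Pf$ and $n_e=cn/D\le N$, and let $M$ be the supremum in (a). We have
$$\mathbb G_n^\pi f=\frac{\sqrt n}N\sum_{i=1}^N\frac{I_i-\pi_i}{\pi_i}\bar f(X_i)+\frac{\sqrt n}N\sum_{i=1}^N\bar f(X_i).$$
The second term vanishes in the finite-population setting. In the superpopulation setting its expected norm is at most $M/\sqrt c$.

Apply Theorem 3 to the first term, conditionally on the population, for finite subclasses increasing to $\mathcal F$. This replaces $(I_i-\pi_i)/\pi_i$ by $CW_i/\nu_i$. Regard $W_i$ as a compound Poisson process at time $\nu_i$, and let $W_i^0$ be its value at the earlier time $\nu_0=n_e/N$. Then $E[W_i^0/\nu_0\mid W_i]=W_i/\nu_i$. By Jensen's inequality, the expected norm of the first term is at most
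$$\frac{C\sqrt n}{n_e}\,E\Big\|\sum_iW_i^0\bar f(X_i)\Big\|_{\mathcal F}.\tag{6}$$
The $W_i^0$ are iid, symmetric and independent of the population.

Let $R(k)=E\|\sum_{j\le k}\epsilon_j\bar f(X_j^*)\|_{\mathcal F}$, for $X_j^*$ iid from $P$. This is increasing in $k$ and at most $2\sqrt k\,E\|\mathbb G_k\|_{\mathcal F}$ [25, Lemma 2.3.6]. With $k_0=\lceil\sqrt{n_e}\rceil$, it follows that
$$R(k)\le2M\big(\sqrt k+\sqrt{k_0}\,1\{k\ge1\}\big).$$

As in the multiplier inequality [25, Lemma 2.9.1], write each weight as its sign times an integral of indicators. The expectation in (6) is then at most $\int_0^\infty ER(B_x)\,dx$. In the superpopulation setting, $B_x$ counts the $i$ with $|W_i^0|>x$. In the finite-population setting, it counts the Poisson points with $\xi_k>x$.

In both cases $EB_x\le3n_ee^{-x/2}$. For the first, use $E[e^{|W_i^0|/2};W_i^0\ne0]\le e^{\nu_0}-e^{-\nu_0}\le3\nu_0$. Consequently
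$$\int_0^\infty ER(B_x)\,dx\lesssim M\big(\sqrt{n_e}+\sqrt{k_0}\log(1+n_e)\big)\lesssim M\sqrt{n_e}.$$
Substituting in (6) proves (a).

For (b), let $\mathcal F_\delta$ consist of the differences of members of $\mathcal F$ with standard deviation below $\delta$. A Donsker class is totally bounded in this semimetric and satisfies $\lim_{\delta\to0}\limsup_kE\|\mathbb G_k\|_{\mathcal F_\delta}=0$ [25, Corollary 2.3.12]. Part (a) applied to $\mathcal F_\delta$ gives asymptotic equicontinuity. Weak convergence then follows from [25, Theorems 1.5.4 and 1.5.7]. □

**Remark:** Taking $\Phi(x)=\langle y,x\rangle^2$ in the conclusion of Theorem 3 gives back $\mathrm{deff}(p)\le2C^2D$. Now consider all reweightings $p_z(s)\propto p(s)\prod_{i\in s}z_i$ of a fixed-size design, with $z_i>0$. If each has $\mathrm{deff}(p_z)\le D$, then each satisfies O, because the mixtures in O are limits of reweightings. So over this family, the comparison for variances and the comparison for all convex losses are equivalent up to a universal factor in $D$.

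## 3. Assessing the design-effect assumption

### 3.1. Examples of sufficient conditions

**Single-stage designs.** Let $g(z)=E\prod_{i\in S}z_i$. Differentiating twice shows that $\mathrm{deff}(p_z)\le D$ for all $z$ exactly when $\log g(z_1^{1/D},\dots,z_N^{1/D})$ is concave. This property is fractional log-concavity [2], and it implies O.

Fixed-size strongly Rayleigh designs have log-concave $g$ [5], so they satisfy O with $D=1$. They include simple random, rejective, Sampford and fixed-order pivotal sampling [11], with any number of strata.

**Multistage designs.** Suppose the first stage has fixed size and satisfies O with constant $D_0$. Within each selected cluster, at most $m$ units are drawn by any design, independently of the other clusters and of which others were selected. Then O holds with $D=mD_0$.

To see this, pad each subsample to size $m$. Conditioning and oversampling multiply $p$ by a product of functions of single clusters. So each mixture $q$ in O is again a design of this type, and its first stage is one of the mixtures in O for the first-stage design. Let $Y_k$ be the subsample total of $y$ in cluster $k$, and let $q_{(k)}$ be the probability of selecting that cluster. Then
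$$\mathrm{var}_q[y(S)]\le\sum_kq_{(k)}\big(D_0(EY_k)^2+\mathrm{var}[Y_k]\big)\le D_0\sum_kq_{(k)}EY_k^2\le mD_0\sum_iq_iy_i^2 .$$
For the first-stage designs above, $D$ is the largest number of observations per cluster, which is the bound suggested in [22].

**A two-part criterion.** Suppose $\mathrm{deff}(p^A)\le D_1$ for all $A$, and the left side of (2) is always at most $D_2$. The variance of $y(S)$ under the mixture in O is
$$(1-\lambda)\mathrm{var}_{p^A}[y(S)]+\lambda\,\mathrm{var}_{p^{A+i}}[y(S)]+\lambda(1-\lambda)(K^Ay(i))^2 .$$
By Cauchy–Schwarz and the inequality $\lambda(1-\lambda)(a+b)\le(1-\lambda)a+\lambda b$, assumption O holds with $D=\max(1,D_1+D_2)$.

**Large clusters and spatial fields.** Let $\zeta$ be a Gaussian vector in $\mathbb R^n$. Suppose its covariance $\Sigma$ has diagonal entries at most $1$ and largest eigenvalue $\sigma^2$. Given $\zeta$, draw one unit independently from each of $n$ finite strata, choosing unit $j$ of stratum $h$ with probability
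$$k_j(\zeta_h)\propto a_je^{s_j\zeta_h},\qquad a_j>0,\ |s_j|\le1.$$
If stratum $h$ lists the possible responses of individual $h$, this is a generalized linear mixed model. Assumption O holds with $D=3+3\sigma^2$, whatever the sizes of the strata.

For the proof, note that each $\log k_j$ is concave and 2-Lipschitz. Given $A\subset S$, the law of $\zeta$ is therefore a Gaussian law times a log-concave factor. This remains true after multiplying by $k_i^u$ for $0\le u\le1$. Under any of these laws, the Brascamp–Lieb inequality [12] gives $\mathrm{var}[F]\le E[\nabla F^\top\Sigma\nabla F]$.

Take $F=\sum_jk_jy_j$, summed over the units of any collection of strata that do not meet $A$. Its $h$th partial derivative is the conditional covariance of $y$ and $s$ in stratum $h$. Hence
$$\mathrm{var}[F]\le\sigma^2\sum_jy_j^2\,Ek_j,\qquad\mathrm{var}[\log k_i]\le4.$$
Adding the conditional variance given $\zeta$ shows that we may take $D_1=1+\sigma^2$.

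For $D_2$, let $q_j(u)=Ek_j$ under the law with exponent $u$, for $j$ in the strata that do not meet $A+i$. Then $\sum_jq_j'y_j=\mathrm{cov}[F,\log k_i]$, so $\sum_j(q_j')^2/q_j\le4\sigma^2$. The path $\sqrt{q(u)}$ thus has Euclidean length at most $\sigma$. These strata contribute at most $2\sigma^2$ to (2), and the stratum of $i$ contributes at most $2$. So we may take $D_2=2+2\sigma^2$.

With a random intercept of variance $\sigma_b^2\le1$ in clusters of size $m$, we have $\sigma^2=m\sigma_b^2$. Arbitrarily large clusters are therefore allowed when the correlation is correspondingly weak. For a stationary lattice field, a bounded spectral density is enough.

### 3.2. Comparison to summability conditions

The $\ell_\infty$-independence condition of [17] has the form
$$\sum_j|\pi_j^{A+i}-\pi_j^A|\le L\qquad\text{for all }A,\ i.\tag{7}$$
It bounds the spectral radius of $K^A$, and the left side of (2), by $L$. So for fixed-size designs it implies O with $D=\max(1,2L)$.

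The converse fails. In the last example, take $\zeta$ centred and $a_j=1$, with $s_j=\pm1$ on equal halves of each stratum. Let $\Sigma$ have unit diagonal, with off-diagonal entries equal to those of a symmetric Hadamard matrix divided by $2\sqrt n$. Then $\sigma^2\le2$, so O holds with $D=9$.

The sampled scores in strata $h\ne h'$ have covariance $E[\tanh\zeta_h\tanh\zeta_{h'}]$. By the Hermite expansion, its absolute value is of order $n^{-1/2}$. Hence $L\gtrsim\sqrt n$. Theorem 3 gives an effective sample size of order $n$ here, although $n/L$ is at most of order $\sqrt n$.

### 3.3. What cannot be weakened

**Design effects of the original design are not enough.** Let $P$ be uniform on $[0,1]$, $N=2n$, and $g_j(x)=\cos2\pi jx$. Pair the population at random, and choose a random sign $\epsilon$ and a uniform $J\in\{n+1,\dots,2n\}$. From each pair with values $(x,x')$, independently select the first member with probability $\frac12+\frac\epsilon4(g_J(x)-g_J(x'))$, and otherwise the second.

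Then $\pi_i=1/2$, and the pairwise inclusion probabilities are almost surely positive. Given only $(J,\epsilon)$, the sampled values are iid with density $1+\epsilon g_J/2$. If $Pf=0$, Bessel's inequality gives
$$E(\mathbb G_n^\pi f)^2=Pf^2+\frac{n-1}{4n}\sum_{j=n+1}^{2n}(Pfg_j)^2\le\tfrac98Pf^2.$$
So all design effects in the sense of [22] are at most $9/8$.

For each fixed $f\in L_2(P)$, the conditional mean of $\mathbb G_n^\pi f$ tends to zero in $L_2$, and its conditional variance tends to $\mathrm{var}_P[f]$. Lindeberg's theorem gives the same finite-dimensional limits as under iid sampling.

The class $\{j^{-1/4}g_j:j\ge1\}$ is uniformly bounded and has bracketing numbers $O(\delta^{-4})$. Yet its $J$th member has $|\mathbb G_n^\pi f|$ of order $n^{1/4}$. Theorem 3 of [22] is therefore false as stated.

**Conditioning without oversampling is not enough.** Fix $n$. Kaufman and Oppenheim [18] construct families of $n$-element sets, on $N\to\infty$ points, with two properties. Each point lies in a bounded number of the sets, and every link has second eigenvalue at most $1/n$.

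Let $S$ be a uniformly chosen member of the family. The second property says that, given $A\subset S$, the values of any $y$ at two distinct random members of $S\setminus A$ have correlation at most $1/n$. Thus $\mathrm{deff}(p^A)\le2$ for every $A$.

Take $\Phi(x)=\max_sx(s)$ over the family. As $N\to\infty$, $E\Phi(I-\pi)\to n$. But with probability tending to one, no member of the family contains two of the points $Z_k$. So $\limsup_NE\Phi(W)\le E\max_k\xi_k\lesssim\log(2+n)$. Theorem 3 would therefore fail if O were required only for $\lambda\in\{0,1\}$.

## 4. Summary

A bound on the design effects of a single design does not control suprema. A bound that survives conditioning and oversampling does. Under it, the effective sample size $n/D$ is valid for every convex loss, up to a universal constant and Laplace weights. With bounded relative weights, maximal inequalities for iid data then carry over to superpopulation and finite-population inference. In the superpopulation setting, a finite-dimensional central limit theorem extends to every countable Donsker class.

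The constant in our proof is too large for numerical confidence bands. Assumption O also has to be checked from the design or model rather than from one sample. It would be interesting to know whether conditional design effects without oversampling suffice for VC classes.
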